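# Client Selection Sets the Rate of FedMes: Sharp Bounds for Strongly Convex Federated Learning With Overlapping Cells

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study FedMes, in which edge servers (ESs) train a common model through the clients in their overlapping cells. Its original convergence bound covers three symmetric cells with full participation and contains a residual that is not shown to vanish. We consider smooth, μ-strongly convex losses, bounded gradient variance and any fixed connected cell topology. We prove a finite-time O(1/T) bound on the mean-square error of the final model and determine how its leading constant depends on client selection. If each ES draws at least m ≥ 2 clients at random from its whole cell, the constant contains the energy of an electrical flow on the cell graph. A lower bound valid for all deterministic learning rates matches this constant up to a factor 1 + O(1/m). Sampling each coverage region separately removes the energy. Rotating through the clients of each region removes data heterogeneity from the leading term altogether. With M equally weighted rotation slots, at least one per region, and gradient variance at most σ², the error is at most (1 + o(1))σ²/(μ²MT). No algorithm with the same gradient budget has a better worst-case constant, even with a cloud server.**

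***Index Terms*— Federated learning, edge server, client selection, lower bounds.**

## I. Introduction

Federated learning (FL) at the wireless edge avoids the delay of reaching a cloud server, but one ES covers few clients. Han, Choi, Park and Moon [1] addressed this with FedMes. A client covered by several ESs averages their models, trains on the average and broadcasts the result. Information thus travels between cells without a cloud.

Theorem 1 of [1] bounds the optimality gap after $T$ steps by $O(1/T)+\frac{\beta}{2}Q(T-1)$, where $Q$ measures the disagreement between clients. Proposition 1 of [1] bounds $Q$ only by a quantity that does not tend to zero. The analysis requires three symmetric cells, equal data sizes, bounded gradients and full participation.

Full participation is the most consequential restriction, since FedMes is meant to run with selected clients. When the selection is random, so is the share of each ES model that survives into the next round. Differences between ES models then leak into the global average as noise. We show that this can change the leading term of the error by a factor that grows with the network.

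### A. Main Contributions

All results concern smooth, strongly convex losses, bounded gradient variance and a fixed connected topology.

- We prove a last-iterate bound with no residual and no bounded-gradient assumption (Theorem 1). It allows any number of cells and local steps, and covers full participation and unbiased random selection. The learning rate does not depend on the topology.
- We prove a lower bound for every topology, every pattern of heterogeneity and all deterministic learning rates (Theorem 2). When each ES draws at least $m\ge2$ clients from its whole cell, the leading constants match up to a factor $1+O(1/m)$. For worst-case data on a ring, this constant grows linearly with the number of cells.
- We show that rotating clients within regions, in equally weighted slots, attains the exact minimax leading constant among all algorithms (Theorem 3). A rotation that ignores regions can converge to the wrong model (Proposition 2).

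### B. Related Works

Federated averaging [2] with a single server was analyzed under client sampling in [3]. For overlapping cells, Qu et al. [4] give non-convex upper bounds for several selection rules, assuming a bound on gradient discrepancies along the iterates. They prove no matching lower bound. Liu et al. [5] obtain a strongly convex $O(1/T)$ rate with full participation, bounded gradients and periodic cloud aggregation.

With equal weights and full participation, FedMes is decentralized SGD with local steps. A vanishing bound for that case therefore follows from Koloskova et al. [6]. Without local steps, Takezawa et al. [7] sharpened its noise term to a sum over eigenvalues, and Versini et al. [8] described the bias through an inverse Laplacian. Both quantities reappear in our second-order term. These analyses use mixing that preserves the network average in every round, which random client selection generally does not.

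The closest work on that issue is by Morral, Bianchi and Fort [9]. They showed that mixing which preserves the average only in expectation changes the asymptotic covariance. Their central limit theorem has no local steps, assumes stability and a twice differentiable mean field, and gives the covariance through a linear system. The qualitative effect is theirs. To our knowledge, the explicit constant, the finite-time bound and the lower bound over all learning rates are new.

Clustered sampling [10] and cyclic participation [11] are known to help with a single server. Our comparison with a sequence driven by the gradients at the optimum adapts an idea from [12], [13].

### C. Organization

Sections II and III describe the system and the selection rules. Section IV states the bounds, and Section V evaluates them on specific topologies. Section VI concludes. The main proofs are in the appendices.

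## II. System Model

### A. Background: Federated Learning

There are $K\ge2$ clients with weights $p_k>0$ summing to one, typically proportional to their data sizes. The goal is the minimizer $w^*$ of $F=\sum_kp_kF_k$ over $\mathbb R^d$. All clients start from the same deterministic $w(0)$. At step $t$, client $k$ computes

$$v_k(t+1)=w_k(t)-\eta_t\big(\nabla F_k(w_k(t))+\xi_k(t)\big),\tag{1}$$

where $\xi_k(t)$ is the gradient noise. A round consists of $E$ steps, and training lasts $T=RE$ steps.

### B. Problem Setup: Overlapping Cells

ES $i\in\{1,\dots,L\}$ covers a nonempty cell $C_i$, and client $k$ lies in $d_k\ge1$ cells. We assume that the graph joining cells with a common client is connected. A *region* $G$ is a maximal set of clients covered by exactly the same ESs. We write $d_G$ for the number of these ESs and $p(G)=\sum_{k\in G}p_k$. Define

$$b_{ki}=\frac{\mathbf 1\{k\in C_i\}}{d_k},\qquad \pi_i=\sum_kp_kb_{ki},\qquad a_{ik}=\frac{p_kb_{ki}}{\pi_i}.$$

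A client vector is a list $(v_k)$ with entries in $\mathbb R^d$, and $\langle v,v'\rangle=\sum_kp_kv_k^\top v_k'$. ES vectors use the weights $\pi_i$ instead. Norms, adjoints, pseudo-inverses $(\cdot)^+$ and the order $\preceq$ refer to these inner products.

The matrices $B=(b_{ki})$ and $A=(a_{ik})$ are adjoint contractions whose rows sum to one. Hence

$$W=BA,\qquad P=AB$$

are self-adjoint, have spectrum in $[0,1]$ and share their nonzero eigenvalues. By connectivity, only constant vectors have eigenvalue one. Let $\delta\in(0,1]$ be the smallest positive eigenvalue of $I-W$.

In either space, $J$ replaces every entry by the weighted mean, so $JB=BJ$. The projection $\Pi$ replaces each client entry by the weighted mean over its region. Since $\Pi B=B$, we have $W=\Pi W\Pi\preceq\Pi$.

## III. FedMes With Client Selection

### A. Algorithm Description

Within a round, $w(t+1)=v(t+1)$. At the end of round $r$, the ESs form the models $A_rv(rE)$, where $A_r$ holds the weights given to the selected clients. Each client then averages the models of its ESs:

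$$w(rE)=BA_rv(rE).$$

Updates of unselected clients exist only in the analysis. The output is

$$w^f(T)=\sum_i\pi_i\big(A_Rv(T)\big)_i=\sum_kp_kw_k(T).\tag{2}$$

The weights $a_{ik}$ correspond to the choice $\alpha_u=2\alpha_v$ analyzed in [1]. For equal $\pi_i$, (2) is the plain average used there.

### B. Selection Rules

Let $M$ be the upload budget per round and $m=M\min_i\pi_i$. For a fixed client vector $v$, put $Z=(A_r-A)v$. The first three rules below satisfy

$$\sum_i\pi_i^2\,\mathbb E\|Z_i\|^2\le\frac{\langle v,Sv\rangle}{M}\tag{3}$$

with the stated operator $S$.

*1) Full Participation:* Here $A_r=A$. We set $S=0$ and $M=m=\infty$.

*2) Blind Selection:* ES $i$ draws $M\pi_i$ clients, assumed an integer, independently from $(a_{ik})_k$ and averages their models. Then

$$\mathbb E\|Z_i\|^2=\frac{\sum_ka_{ik}\|v_k\|^2-\|(Av)_i\|^2}{M\pi_i},$$

so (3) holds with equality for $S=I-W$.

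*3) Stratified Selection:* From each region $G\subseteq C_i$, ES $i$ independently draws $\lceil Mp(G)/d_G\rceil$ clients with probabilities $p_k/p(G)$. Their mean receives weight $p(G)/(d_G\pi_i)$. The left side of (3) is at most $\sum_Gp(G)\operatorname{Var}_G(v)/M$. Thus (3) holds for $S=I-\Pi$, with equality if no rounding occurs.

*4) Rotating Selection:* The clients are partitioned into $M$ *slots*. Each slot lies in one region and contains at most $N$ clients of equal weight. Let $q_j$ be the total weight of slot $j$. One client per slot is active in each round, in a fixed cyclic order. The active client $k$ of slot $j$ broadcasts its model, and ES $i$ gives it weight $q_jb_{ki}/\pi_i$. For example, if $p_k=1/K$ and $N$ divides every region size, we can take $M=K/N$ and $q_j=1/M$.

## IV. Theoretical Results

*Assumption 1:* Each $\nabla F_k$ is $\beta$-Lipschitz.

*Assumption 2:* Each $F_k$ is $\mu$-strongly convex, with $\mu>0$. We write $\kappa=\beta/\mu$.

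*Assumption 3:* Given the past, the $\xi_k(t)$ are independent across clients, have mean zero and satisfy $\mathbb E\|\xi_k(t)\|^2\le\sigma_k^2$.

*Assumption 4:* The matrix $A_r$ is independent of the past. Its rows are independent and sum to one, and $\mathbb EA_r=A$. Inequality (3) holds with $S\in\{0,I-\Pi,I-W\}$ and $m\ge2$.

Each admissible $S$ commutes with $W$ and satisfies $0\preceq S\preceq I-W$. Assumption 4 is not used for rotating selection.

Let $g_k=\nabla F_k(w^*)$, so that $Jg=0$. Define

$$\zeta=\|g\|,\quad h=(I-W)^+g,\quad \sigma^2=\sum_kp_k\sigma_k^2,\quad \sigma_0^2=\sum_kp_k^2\sigma_k^2,\quad D=\|w(0)-w^*\|.$$

The leading constant $V$ is given by

$$V=\sigma_0^2+U,\qquad U=\frac{\sigma^2+E\langle h,Sh\rangle}{M}.$$

The second-order constant is

$$H=\|Eh-g\|^2+(E-1)\sigma^2+E\sigma_W^2+\tfrac43E\Lambda U,$$

where

$$\sigma_W^2=\sum_kp_k\sigma_k^2\,[W^2(I-W^2)^+]_{kk},\qquad \Lambda=\max_i\frac{[P(I-P^2)^+]_{ii}}{\pi_i}.$$

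### A. Convergence Under Random Selection

We split the error into a linear part $y$ and a remainder $x$. Put

$$\Gamma_t=\prod_{\tau=t}^{T-1}(1-\mu\eta_\tau),\qquad\omega_t=\eta_t\Gamma_{t+1},\qquad\text{so that}\quad\sum_{t<T}\omega_t=\frac{1-\Gamma_0}{\mu}.$$

Starting from $y(0)=0$, let

$$y^-(t+1)=y(t)-\omega_t\big(g+(I-J)\xi(t)\big).$$

Within a round, set $y(t+1)=y^-(t+1)$. At the end of round $r$, set

$$y_r=y^-(rE),\qquad Z_r=(A_r-A)y_r,\qquad y(rE)=Wy_r+(I-J)BZ_r.$$

Finally, let $x(t)=\Gamma_t(w(t)-w^*)-y(t)$ and $s_r=\mathbb E\langle y_r,Sy_r\rangle$.

*Lemma 1:* Under Assumptions 1–4, if $0<\eta_t\le1/(2\beta)$, then

$$\mathbb E\|x(T)\|^2\le\Gamma_0^2D^2+\sigma_0^2\sum_{t<T}\omega_t^2+\frac{m}{m-1}\sum_{r=1}^R\frac{s_r}{M}+2\beta\sum_{t<T}\eta_t\,\mathbb E\|y(t)\|^2.$$

This remains true if the losses change deterministically between rounds, with $g$ replaced at each step by the gradients of the current losses at the fixed point $w^*$.

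*Proof:* See Appendix A. ∎

*Lemma 2:* Suppose in addition that the losses are fixed and $0\le1/\eta_{t+1}-1/\eta_t\le\mu$. Then

$$\sum_{r=1}^R\frac{s_r}{M}\le\frac{2m}{2m-1}\,UT\eta_{T-1}^2,\qquad\sum_{t<T}\eta_t\,\mathbb E\|y(t)\|^2\le H\sum_{t<T}\eta_t\omega_t^2.$$

*Proof:* See Appendix B. ∎

Write $\Delta_T=\mathbb E\|w^f(T)-w^*\|^2$ and $T_\gamma=\gamma+T-1$.

***Theorem 1:*** Suppose Assumptions 1–4 hold. Then $\mathbb E F(w^f(T))-F(w^*)\le\frac\beta2\Delta_T$, and $\Delta_T$ is bounded as follows.

(a) If $\eta_t=\frac{2}{\mu(\gamma+t)}$ with $\gamma\ge4\kappa$, then

$$\Delta_T\le\Big(\frac{\gamma}{\gamma+T}\Big)^4D^2+\frac{4(1+4/m)V}{\mu^2(\gamma+T)}+\frac{17\kappa H}{\mu^2(\gamma+T)^2}.$$

(b) If $\eta_t=\frac{1}{\mu(\gamma+t)}$ with $\gamma\ge2\kappa$, then

$$\Delta_T\le\frac{(\gamma-1)^2D^2}{T_\gamma^2}+\frac{(1+4/m)V}{\mu^2T_\gamma}+\frac{2\kappa H}{\mu^2T_\gamma^2}\ln\frac{T_\gamma}{\gamma-1}.$$

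(c) With full participation and a constant rate $0<\eta\le1/(2\beta)$,

$$\Delta_T\le e^{-2\mu\eta T}D^2+\frac{\eta\sigma_0^2}{\mu}+2\kappa\eta^2H.$$

*Proof:* See Appendix C. ∎

Part (a) includes the learning rate of [1]. To interpret $V$, use $h=g+B(I-P)^+Ag$. It gives

$$V_{\rm blind}=\sigma_0^2+\frac{\sigma^2+E\zeta^2+E\Phi}{M},\qquad V_{\rm stratified}=\sigma_0^2+\frac{\sigma^2+E\|(I-\Pi)g\|^2}{M},$$

where $\Phi=\langle Ag,(I-P)^+Ag\rangle$. This is the energy dissipated in a network on the cells with conductances $\pi_iP_{ii'}$ and injected currents $\pi_i(Ag)_i$. A single server covering all clients has $\Phi=0$. Thus $E\Phi/M$ is what blind selection pays for having no cloud.

*Remark 1:* Theorem 1 also improves the known last-iterate bound for full participation. In that case

$$H\le E^2\zeta^2/\delta^2+E\sigma^2/\delta.\tag{4}$$

Take $p_k=1/K$ and $\eta=\min\{1/(2\beta),\,\varepsilon/(3\sigma_0^2),\,\sqrt{\varepsilon/(6\beta H)}\}$ in (c). Then $\mu\Delta_T\le\varepsilon$ after

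$$\tilde O\Big(\frac{\sigma^2}{\mu K\varepsilon}+\frac{\sqrt{\beta H}}{\mu\sqrt\varepsilon}+\kappa\Big)$$

steps, rounded up to a whole round. The bound of [6] has the right side of (4) in place of $H$, and $\kappa E/\delta$ in place of $\kappa$.

### B. A Lower Bound for All Learning Rates

***Theorem 2:*** Suppose Assumption 4 holds with equality in (3). Fix any $g$ with $Jg=0$, any $\sigma_k\ge0$ and any $w^*\ne w(0)$. Let

$$F_k(w)=g_k^\top(w-w^*)+\tfrac\mu2\|w-w^*\|^2,$$

with independent zero-mean additive noise of variance exactly $\sigma_k^2$. Put

$$V^-=\sigma_0^2+\frac{\sum_kp_k\sigma_k^2S_{kk}+E\langle h,Sh\rangle}{M}.$$

If $V^->0$, then for every $T=RE$ and all deterministic real $\eta_0,\dots,\eta_{T-1}$,

$$\Delta_T\ge\Big(\frac1{D^2}+\frac{\mu^2(T+E/\delta^2)}{V^-}\Big)^{-1}.$$

Moreover, $V^-\ge(1-1/m)V$ for blind selection, and $V^-\ge V/2$ for stratified selection without rounding.

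*Proof:* See Appendix D. ∎

Under blind selection, Theorem 1(b) gives $\limsup T\Delta_T\le(1+4/m)V/\mu^2$ on every admissible problem. On the quadratic problem with the same $g$ and $\sigma_k$, Theorem 2 gives $\liminf T\Delta_T\ge(1-1/m)V/\mu^2$. The latter holds even for learning rates tuned to the problem and to $T$.

### C. Optimality of Rotating Selection

***Theorem 3:*** Suppose Assumptions 1–3 hold with all $\sigma_k\le\hat\sigma$.

(a) Use rotating selection and the learning rate of Theorem 1(b). With $H'=9E^2N^2\zeta^2/\delta^2+E\hat\sigma^2/\delta$,

$$\sqrt{\Delta_T}\le\bigg[\frac{(\gamma-1)^2D^2}{T_\gamma^2}+\frac{\hat\sigma^2\sum_jq_j^2}{\mu^2T_\gamma}+\frac{2\kappa H'}{\mu^2T_\gamma^2}\ln\frac{T_\gamma}{\gamma-1}\bigg]^{1/2}+\frac{EN\zeta}{\mu T_\gamma}.$$

In particular, if all $q_j=1/M$, then $\limsup T\Delta_T\le\hat\sigma^2/(\mu^2M)$.

(b) Let $D,\hat\sigma>0$. Consider any algorithm that accesses the losses through at most $MT$ stochastic gradients. There is a problem satisfying Assumptions 1–3, with $\sigma_k=\hat\sigma$ and $\|w(0)-w^*\|\le D$, on which its mean-square error is at least

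$$\big(\mu^2MT/\hat\sigma^2+10/D^2\big)^{-1}.$$

*Proof:* See Appendix E. ∎

Part (b) is the classical statistical limit. Part (a) shows that FedMes reaches its exact constant under partial participation, without a cloud or any correction of the local updates. Heterogeneity and topology affect only lower-order terms.

## V. Results for Specific Cell Topologies

In Sections V-A and V-B, clients have equal weights. All cells have the same number of private clients, and all adjacent pairs share the same number of clients. Let $\rho>0$ be the fraction of clients in overlaps.

### A. The Three-Cell Geometry

In the geometry of [1], $P_{ii'}=\rho/4$ for $i\ne i'$. Hence $\delta=3\rho/4$ and $\Phi=4\|Ag\|^2/(3\rho)$. With full participation and the learning rate of [1], Theorem 1(a) and (4) give

$$\mathbb EF(w^f(T))-F(w^*)\le\frac\beta2\bigg[\frac{\gamma^4D^2}{(\gamma+T)^4}+\frac{4\sigma^2}{\mu^2K(\gamma+T)}+\frac{17\kappa}{\mu^2(\gamma+T)^2}\Big(\frac{16E^2\zeta^2}{9\rho^2}+\frac{4E\sigma^2}{3\rho}\Big)\bigg].$$

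Every term vanishes as $T$ grows, however small the overlap.

### B. Rings and Tori

*Proposition 1:* Use blind selection with $m\ge2$ draws per ES. For every $\zeta>0$ there is a $g$, constant on regions and with $\|g\|=\zeta$, such that

$$V\ge\frac{EL\zeta^2}{10\rho m}\ \text{ on a ring of }L\ge3\text{ cells},\qquad V\ge\frac{E\zeta^2}{5\rho m}\ \text{ on an }n\times n\text{ torus},\ n\ge3.$$

*Proof:* The matrix $I-P$ is the graph Laplacian multiplied by $\rho/4$ on the ring and by $\rho/8$ on the torus. Thus $\delta=\rho\sin^2(\pi/L)\le10\rho/L^2$ on the ring. On the torus, $L=n^2$ and $\delta=\frac\rho2\sin^2(\pi/n)\le5\rho/L$. Take $g$ proportional to $B\varphi$, where $\varphi$ is an eigenvector of $P$ with eigenvalue $1-\delta>0$. Then $Wg=(1-\delta)g$, so $V\ge E\zeta^2/(\delta mL)$. ∎

By Theorem 2, adding cells therefore increases the worst-case leading constant on a ring and cannot drive it to zero on a torus. For the same $g$, stratified selection has no heterogeneity term in $V$.

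### C. Rotation That Ignores Regions

*Proposition 2:* There is a two-cell problem and a periodic selection rule such that $A_r$ averages to $A$ over each period, but FedMes with $\eta_t=1/(\mu(\gamma+t))$, $\gamma\ge2$, does not converge to $w^*$.

*Proof:* Give each cell one private client with weight $1/4$ and loss $w^2/2$. Add one shared client with weight $1/2$ and loss $(w-1)^2/2$. Then $\mu=1$ and $w^*=1/2$. Take $E=1$ and no noise.

In odd rounds, ES 1 selects its private client and ES 2 selects the shared one. In even rounds the roles are exchanged. Let $Y_i$ be $\gamma+t-1$ times the model of ES $i$. Two rounds map $(Y_1,Y_2)$ to

$$\Big(\frac{3Y_1+Y_2}{4}+\frac32,\ \frac{Y_1+Y_2}{2}+1\Big).$$

Thus $2Y_1+Y_2$ increases by $4$, while $Y_1-Y_2$ stays bounded. Both models converge to $2/3$. ∎

## VI. Conclusion

For smooth, strongly convex losses on a fixed connected topology, the leading error of FedMes is governed by client selection. Blind selection pays for an electrical energy, stratified selection avoids it, and rotation in equally weighted slots within regions is asymptotically minimax optimal.

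Our sharpness claims concern the leading term of the mean-square distance. We do not claim that the lower-order terms, or the factor $\beta/2$ in the loss bound, are optimal. Theorem 2 concerns the output (2) and does not cover time-averaged outputs. Moving clients and non-convex losses are left for future work.

## Appendix A: Proof of Lemma 1

Let $X\succeq0$ act on ES vectors, and let $Z=(A_r-A)v$. The entries of $Z$ are independent with mean zero, so (3) gives

$$\mathbb E\langle Z,XZ\rangle=\sum_i\pi_iX_{ii}\,\mathbb E\|Z_i\|^2\le\max_i\frac{X_{ii}}{\pi_i}\cdot\frac{\langle v,Sv\rangle}{M}.\tag{5}$$

Taking $X=J$ and $X=I$,

$$\mathbb E\|JZ\|^2\le\langle v,Sv\rangle/M,\qquad\mathbb E\|Z\|^2\le\langle v,Sv\rangle/m.\tag{6}$$

*Local step.* Define

$$u_k=\nabla F_k(w_k(t))-g_k-\mu(w_k(t)-w^*),\qquad x^-(t+1)=\Gamma_{t+1}(v(t+1)-w^*)-y^-(t+1).$$

By (1),

$$x^-(t+1)=x(t)-\omega_t\big(u+J\xi(t)\big).\tag{7}$$

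The function $F_k-\frac\mu2\|\cdot\|^2$ is convex and $\beta$-smooth. Co-coercivity [14, Thm. 2.1.5] gives $u_k^\top(w_k(t)-w^*)\ge\|u_k\|^2/\beta$. Hence $\langle u,x(t)+y(t)\rangle\ge\Gamma_t\|u\|^2/\beta$.

Also, $\omega_t/\Gamma_t=\eta_t/(1-\mu\eta_t)\le2\eta_t\le1/\beta$. Omitting the argument $t$,

$$\|x-\omega_tu\|^2\le\|x\|^2+2\omega_t\langle u,y\rangle-\frac{\omega_t\Gamma_t}{\beta}\|u\|^2\le\|x\|^2+\frac{\beta\omega_t}{\Gamma_t}\|y\|^2\le\|x\|^2+2\beta\eta_t\|y\|^2.$$

The noise has conditional mean zero, and $\mathbb E\|J\xi(t)\|^2\le\sigma_0^2$. Therefore

$$\mathbb E\|x^-(t+1)\|^2\le\mathbb E\|x(t)\|^2+\omega_t^2\sigma_0^2+2\beta\eta_t\,\mathbb E\|y(t)\|^2.\tag{8}$$

*Aggregation.* Write $x^-=x^-(rE)$ and $Z'=(A_r-A)x^-$. Since the rows of $BA_r$ sum to one,

$$x(rE)=B\big(Ax^-+Z'+JZ_r\big).\tag{9}$$

Condition on everything before $A_r$ is drawn. Both $Z'$ and $Z_r$ have mean zero, and $B$ is a contraction. Young's inequality and (6) yield

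$$\begin{aligned}\mathbb E\|x(rE)\|^2&\le\|Ax^-\|^2+m\,\mathbb E\|Z'\|^2+\frac m{m-1}\mathbb E\|JZ_r\|^2\\&\le\langle x^-,(W+S)x^-\rangle+\frac m{m-1}\cdot\frac{\langle y_r,Sy_r\rangle}{M}.\end{aligned}$$

Under full participation, the $Z$-terms are absent. Now use $W+S\preceq I$, take expectations and sum with (8), noting that $\|x(0)\|^2=\Gamma_0^2D^2$. Each step used only the current losses, and $Jg=0$ was never needed. This proves both statements. ∎

## Appendix B: Proof of Lemma 2

The conditions make $\eta_t$ nonincreasing. They also make $\omega_t$ nondecreasing, because

$$\frac{\omega_{t+1}}{\omega_t}=\frac{1/\eta_t}{1/\eta_{t+1}-\mu}\ge1.$$

Put $\bar\omega_r=\omega_{rE-1}$ and $n(\tau,t)=\lfloor t/E\rfloor-\lfloor\tau/E\rfloor$. Unrolling the recursion,

$$y(t)=-\sum_{\tau<t}\omega_\tau W^{n(\tau,t)}\big(g+(I-J)\xi(\tau)\big)+\sum_{1\le\ell\le t/E}W^{\lfloor t/E\rfloor-\ell}(I-J)BZ_\ell.\tag{10}$$

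The expansion of $y_r$ is that of $y(rE)$ with the $Z_r$-term removed and every exponent reduced by one.

The $\xi(\tau)$ and $Z_\ell$, in order of occurrence, are square-integrable martingale differences. The terms of these expansions therefore contribute additively to any expected quadratic form. For $X\succeq0$ on client vectors, we also have

$$\mathbb E\langle\xi(\tau),X\xi(\tau)\rangle\le\sum_kp_k\sigma_k^2X_{kk}.$$

*First inequality.* We bound the three contributions to $s_r$.

1. On an eigenspace of $W$ with eigenvalue $\lambda<1$, the coefficient of $-g$ lies in $[0,E\bar\omega_r/(1-\lambda)]$. Since $S$ commutes with $W$, the deterministic part contributes at most $E^2\bar\omega_r^2\langle h,Sh\rangle$.
2. We have $SJ=0$ and $\sum_{n\ge0}W^nSW^n\preceq\sum_{n\ge0}(I-W)W^{2n}\preceq I$. Each exponent occurs at most $E$ times, so the gradient noise contributes at most $E\bar\omega_r^2\sigma^2$.
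3. For $\ell<r$, the vector $Z_\ell$ contributes at most $\mathbb E\langle Z_\ell,P^{2(r-1-\ell)+1}(I-P)Z_\ell\rangle$.

Note that

$$\sum_{n\ge0}P^{2n+1}(I-P)\preceq P(I+P)^{-1}\preceq\tfrac12I.$$

By (6), the contributions of $Z_\ell$ to all later rounds thus total at most $s_\ell/(2m)$.

Take any weights $\theta_1\ge\dots\ge\theta_R\ge0$. Multiplying the bound on $s_r$ by $\theta_r/M$ and summing gives

$$\sum_r\frac{\theta_rs_r}{M}\le EU\sum_r\theta_r\bar\omega_r^2+\frac1{2m}\sum_r\frac{\theta_rs_r}{M}.$$

Hence

$$\sum_r\frac{\theta_rs_r}{M}\le\frac{2m}{2m-1}EU\sum_r\theta_r\bar\omega_r^2.\tag{11}$$

The first inequality follows with $\theta_r=1$, since $\bar\omega_r\le\omega_{T-1}=\eta_{T-1}$.

*Second inequality.* In the first sum of (10), exponent zero occurs at most $E-1$ times and each positive exponent at most $E$ times. On an eigenspace with $\lambda<1$, the coefficient of $-g$ thus lies in $[0,\omega_t(E/(1-\lambda)-1)]$. The deterministic part and the gradient noise together contribute at most

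$$\omega_t^2\big(\|Eh-g\|^2+(E-1)\sigma^2+E\sigma_W^2\big)$$

to $\mathbb E\|y(t)\|^2$.

For the $Z$-terms, let $\theta_r=\sum_{t=rE}^{(r+1)E-1}\eta_t$ for $r<R$, and $\theta_R=0$. These weights are nonincreasing. The total contribution to $\sum_t\eta_t\mathbb E\|y(t)\|^2$ is

$$\sum_{1\le\ell\le r<R}\theta_r\,\mathbb E\langle Z_\ell,(I-J)P^{2(r-\ell)+1}Z_\ell\rangle\le\sum_\ell\theta_\ell\,\mathbb E\langle Z_\ell,P(I-P^2)^+Z_\ell\rangle\le\Lambda\sum_\ell\frac{\theta_\ell s_\ell}{M},$$

where the last step uses (5). By (11) and $m\ge2$, this is at most $\frac43E\Lambda U\sum_\ell\theta_\ell\bar\omega_\ell^2$. Finally, $\bar\omega_\ell\le\omega_t$ for $t\ge\ell E$, so $\sum_\ell\theta_\ell\bar\omega_\ell^2\le\sum_t\eta_t\omega_t^2$. Adding the contributions proves the claim. ∎

## Appendix C: Proof of Theorem 1

The loss bound follows from smoothness. Since $Jy(T)=0$ and $\Gamma_T=1$, the vector $w^f(T)-w^*$ is the weighted mean of $x(T)$. Hence $\Delta_T\le\mathbb E\|x(T)\|^2$.

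All three schedules satisfy the conditions of Lemmas 1 and 2. For $m\ge2$ we have $\frac m{m-1}\cdot\frac{2m}{2m-1}\le1+\frac4m$, so

$$\Delta_T\le\Gamma_0^2D^2+\sigma_0^2\sum_t\omega_t^2+\Big(1+\frac4m\Big)UT\eta_{T-1}^2+2\beta H\sum_t\eta_t\omega_t^2.\tag{12}$$

The two middle terms total at most $(1+4/m)VT\eta_{T-1}^2$. Also, $\sum_t\omega_t\le1/\mu$.

(a) With $\Theta=T_\gamma(T_\gamma-1)$,

$$\Gamma_t=\frac{(\gamma+t-1)(\gamma+t-2)}{\Theta},\qquad\omega_t=\frac{2(\gamma+t-1)}{\mu\Theta}.$$

Thus $\Gamma_0\le\gamma^2/(\gamma+T)^2$. Moreover, $\eta_t\omega_t\le4/(\mu^2\Theta)$, so $\sum_t\eta_t\omega_t^2\le4/(\mu^3\Theta)$. Since $\gamma\ge4$, we have $T/T_\gamma^2\le1/(\gamma+T)$ and $(\gamma+T)^2/\Theta\le25/12$. Substituting in (12) gives (a).

(b) Here

$$\Gamma_0=\frac{\gamma-1}{T_\gamma},\qquad\omega_t=\frac1{\mu T_\gamma},\qquad\sum_{t<T}\eta_t\le\frac1\mu\ln\frac{T_\gamma}{\gamma-1}.\tag{13}$$

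Substituting and using $T\le T_\gamma$ gives (b).

(c) Here $U=0$, $\Gamma_0\le e^{-\mu\eta T}$ and $\sum_t\omega_t^2\le\eta/\mu$, which gives (c). ∎

## Appendix D: Proof of Theorem 2

Identities (7), (9) and (10) hold for arbitrary real learning rates. For the stated losses $u=0$, so $x(t)$ is always a constant vector and $Z'=0$. Therefore

$$x(T)=\Gamma_0(w(0)-w^*)-\sum_t\omega_tJ\xi(t)+\sum_rBJZ_r.$$

Orthogonality and equality in (3) give

$$\Delta_T=\Gamma_0^2D^2+\sigma_0^2\sum_t\omega_t^2+\frac1M\sum_rs_r.\tag{14}$$

In the expansion of $y_r$, keep only the mean and the gradient noise of round $r$. This yields

$$s_r\ge\langle\mathbb Ey_r,S\,\mathbb Ey_r\rangle+\sum_{t=(r-1)E}^{rE-1}\omega_t^2\sum_kp_k\sigma_k^2S_{kk}.$$

Let $\Omega_r$ be the sum of $\omega_t$ over round $r$, and let $\Omega=\sum_r\Omega_r=(1-\Gamma_0)/\mu$. On an eigenspace with eigenvalue $\lambda<1$, the coefficient $c_r$ of $-g$ in $\mathbb Ey_r$ satisfies $c_r=\lambda c_{r-1}+\Omega_r$ with $c_0=0$. Summing over $r$,

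$$c_R+(1-\lambda)\sum_{r<R}c_r=\Omega.$$

By Cauchy–Schwarz and $1-\lambda\ge\delta$,

$$\sum_rc_r^2\ge\frac{\Omega^2}{1+(R-1)(1-\lambda)^2}\ge\frac{\Omega^2}{(1-\lambda)^2(R+\delta^{-2})}.$$

Diagonalizing $S$ and $W$ simultaneously gives

$$\sum_r\langle\mathbb Ey_r,S\,\mathbb Ey_r\rangle\ge\frac{\Omega^2E\langle h,Sh\rangle}{T+E/\delta^2}.$$

Also, $\sum_t\omega_t^2\ge\Omega^2/T$. Hence (14) implies

$$\Delta_T\ge\Gamma_0^2D^2+(1-\Gamma_0)^2\frac{V^-}{\mu^2(T+E/\delta^2)}.$$

Minimizing over $\Gamma_0\in\mathbb R$ proves the bound.

For blind selection, $1-S_{kk}=p_k\sum_ib_{ki}^2/\pi_i\le p_k/\min_i\pi_i$. Thus $V-V^-\le\sigma_0^2/m\le V/m$.

For stratified selection without rounding, $Mp(G)\ge1$ and $1-S_{kk}=p_k/p(G)$ for $k\in G$. Thus $V-V^-\le\sigma_0^2\le V^-$. ∎

## Appendix E: Proof of Theorem 3

(a) All clients of a slot download the same model. The run is therefore full-participation FedMes on a network whose clients are the slots, with weights $q_j$ and losses that change between rounds. Region weights are unchanged, so $\pi$ and $P$ are unchanged. Below, $W$, $J$ and the norms refer to the slot network. Its nonconstant eigenvectors have eigenvalues in $[0,1-\delta]$.

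Write the gradients of the active clients at $w^*$ as $g'+\epsilon(t)$, where $g'_j$ is the mean of $g_k$ over slot $j$. Then $Jg'=0$ and $\|g'\|\le\zeta$.

The sequence $\epsilon_j(t)$ is periodic and sums to zero over a period. Its sum over any interval of steps thus has norm at most $E\sum_{k\in\text{slot }j}\|g_k-g_j'\|$. Cauchy–Schwarz gives

$$\Big\|\sum_{\tau\in\mathcal I}\epsilon(\tau)\Big\|\le EN\zeta\quad\text{for every interval }\mathcal I.\tag{15}$$

By (13), $\omega_t$ equals the constant $\omega=1/(\mu T_\gamma)$. Hence

$$y(t)=-\omega\sum_{\tau<t}W^{n(\tau,t)}\big(g'+\epsilon(\tau)+(I-J)\xi(\tau)\big).$$

The $g'$-part has norm at most $\omega E\zeta/\delta$. The noise part has mean zero and second moment at most $\omega^2E\hat\sigma^2/\delta$.

For the $\epsilon$-part, use $W^n=J+\sum_{l\ge n}W^l(I-W)$ to write

$$\sum_{\tau<t}W^{n(\tau,t)}\epsilon(\tau)=J\sum_{\tau<t}\epsilon(\tau)+\sum_{l\ge0}W^l(I-W)\sum_{\tau<t:\ n(\tau,t)\le l}\epsilon(\tau).$$

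Every sum over $\tau$ on the right runs over an interval, and $\|W^l(I-W)\|\le(1-\delta)^l$. By (15), the expression has norm at most $EN\zeta(1+1/\delta)$. Consequently $\|\mathbb Ey(t)\|\le3\omega EN\zeta/\delta$ and $\mathbb E\|y(t)\|^2\le\omega^2H'$.

Apply Lemma 1 with $S=0$ and with $\hat\sigma^2\sum_jq_j^2$ in place of $\sigma_0^2$. Together with (13), it bounds $\mathbb E\|x(T)\|^2$ by the bracket in Theorem 3(a). The output error is the weighted mean of $x(T)+y(T)$, and $\|Jy(T)\|\le\omega EN\zeta$ by (15). Minkowski's inequality completes the proof.

(b) We use the van Trees inequality [15]. Suppose a parameter has an absolutely continuous prior density on a bounded interval, vanishing at the endpoints, with Fisher information $I_0$. Then every estimator based on $n$ independent Gaussian observations of the parameter, each of variance $s^2$, has Bayes risk at least $(n/s^2+I_0)^{-1}$.

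Take $d=1$, all $F_k(w)=\frac\mu2(w-w^*)^2$, and independent $\mathcal N(0,\hat\sigma^2)$ noise. Wherever it is queried, a stochastic gradient is equivalent to one observation from $\mathcal N(w^*,\hat\sigma^2/\mu^2)$. Give $w^*$ the prior density

$$\frac1D\cos^2\frac{\pi(w^*-w(0))}{2D}\quad\text{on }|w^*-w(0)|\le D,$$

for which $I_0=\pi^2/D^2<10/D^2$. With $n=MT$, the Bayes risk exceeds the stated bound. Hence so does the risk at some $w^*$ in this interval. ∎
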